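# The Littlestone Dimension Determines the Fidelity of Attribution with Unbiased Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution methods are often applied to an approximation of a network. Their scores are then added over a region, such as a bounding box, that is chosen after the input is seen. We determine how much of the approximation error can reach these totals. We study Expected Gradients with a Gaussian noise baseline, the method that meets all three principles of the Taylor attribution framework of Deng et al. For uniformly distributed inputs and any nontrivial family of regions of Littlestone dimension $d$, its worst-case amplification of $L^p$ error is $\frac{p}{p-1}(p+\sqrt{pd})$, up to universal constants. The number of features and the noise level play no further role. The same upper bound holds for conditional SHAP under every data distribution. The exact amplification is the value of a martingale game. At high resolution, no linear method that follows the three principles and treats features alike has a smaller one. For bounding boxes in an $n$-pixel image, the optimal amplification of root-mean-square error has order $\sqrt{\log n}$.

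## 1 Introduction

An attribution method divides the output of a model among the input features. Deng et al. (2021) analyze such methods by replacing the network with a simpler surrogate and distributing the terms of the surrogate. They propose three principles: small approximation error, correct assignment of terms, and an unbiased baseline. Of the seven methods they examine, only Expected Gradients (Erion et al. 2019) with a noise baseline follows all three. Their experiments, including a bounding-box benchmark, support this ranking.

Their analysis does not show that an accurate surrogate has accurate attributions. Nor does it show whether the preferred method could be improved. We therefore take up their three questions in quantitative form.

- **Rationale**: *Which operator on models does the preferred method compute?*
- **Fidelity**: *How far can the attribution of a region move when the model is replaced by a surrogate?*
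- **Limitations**: *How much of this loss is forced on every method?*

There are two obstacles. The first (**Ch1**) is that a region may contain very many features, so errors that are small for each feature may add up. The second (**Ch2**) is that the region depends on the input. A useful guarantee must hold for all candidate regions at once.

We handle Ch1 by representing attributions through a martingale whose steps are credited to individual features. Ch2 then becomes a problem in online learning. Let $a^f(S)$ be the total score that Expected Gradients gives to a region $S$ under the model $f$. For every family $\mathcal S$ of Littlestone dimension $d$, we prove
$$
\Big\|\max_{S\in\mathcal S}|a^f(S)-a^g(S)|\Big\|_p\le C\,\frac{p}{p-1}\big(p+\sqrt{pd}\big)\,\|f-g\|_p .
$$
The bound is attained, up to a universal constant, for every nontrivial family and every $1<p<\infty$.

The paper makes three contributions.

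- We express the exact error amplification of Expected Gradients as a martingale constant, which also bounds that of SHAP.
- We determine this constant, up to universal factors, for every family of regions and every exponent.
- We prove lower bounds for all methods that follow the three principles and treat features alike, and show that Expected Gradients attains them.

## 2 A General Framework for Attribution Fidelity

Throughout, $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$. The letters $c,C$ denote positive universal constants. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $A_if(x)$ | Score of feature $i$ for model $f$ at input $x$ |
| $\Delta$ | Baseline minus input |
| $a(S)$ | Region total $\sum_{i\in S}a_i$ |
| $N$ | Seminorm used to compare score vectors |
| $N_{\mathcal S}(a)$ | $\max_{S\in\mathcal S}\lvert a(S)\rvert$ |
| $\Gamma_p(A,N)$ | Error amplification of the method $A$ |
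| $Z_p(N)$ | Martingale constant of $N$ |
| $d$ | Littlestone dimension of $\mathcal S$ |

*Table 1: Main notation.*

### 2.1 Methods that Follow the Three Principles

Unless stated otherwise, inputs are uniform on the torus $\mathbb T^n=(\mathbb R/\mathbb Z)^n$, and models are smooth periodic functions. Additive noise then preserves the input distribution.

A method is a linear map $f\mapsto Af=(A_1f,\dots,A_nf)$ whose values are continuous functions of the input. We call it **admissible** if it has the following properties, one for each principle.

1. *No residual:* $\sum_iA_if(x)=f(x)-\mathbb Ef(x+\Delta)$.
2. *Correct assignment:* $A_if=0$ whenever $f$ does not depend on $x_i$.
3. *Unbiased baseline:* the law of $\Delta$ does not depend on $x$, is invariant under permutations of the features, and has a density.

A method is **anonymous** if permuting the features permutes the scores in the same way.

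### 2.2 Error Amplification

For a seminorm $N$ on $\mathbb R^n$, define
$$
\Gamma_p(A,N)=\sup_{f\ne0}\frac{\|N(Af)\|_p}{\|f\|_p}.
$$
By linearity, this is the best constant in
$$
\|N(Af-Ag)\|_p\le\Gamma_p\,\|f-g\|_p .
$$
The surrogate $g$ may be any single function that approximates $f$ over the inputs, such as a smoothed or distilled network. For $N=N_{\mathcal S}$, the inequality covers every rule that selects a region of $\mathcal S$ from the input or from the scores.

### 2.3 Labelled Martingales

A **labelled martingale** is a real martingale
$$
M_t=M_0+\delta_1+\dots+\delta_t,\qquad t\le T,
$$
with constant $M_0$, together with labels $\ell_t\in\{1,\dots,n\}$. Each label is determined before its step is drawn. Crediting each step to its label gives the vector
$$
Y_t=\sum_{s\le t}\delta_se_{\ell_s}.
$$

The martingale is **dyadic** if $\delta_t=w_t\varepsilon_t$, where the $\varepsilon_t$ are independent fair signs and $w_t,\ell_t$ are functions of the earlier signs. It is a **unit walk** if, in addition, every $w_t=1$.

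Let $Z_p(N)$ be the least constant such that
$$
\|N(Y_T)\|_p\le Z_p(N)\,\|M_T\|_p \tag{1}
$$
for all dyadic labelled martingales of all lengths. This is the value of a game. A player repeatedly names a feature and a stake, and tries to make the individual accounts large while keeping the overall balance small.

### 2.4 The Selection of Regions

Consider a complete binary tree whose internal nodes carry features and whose two edges out of each node carry the signs $+$ and $-$. A family $\mathcal S$ **shatters** the tree if every root-to-leaf path has a matching region. A region matches a path if it contains the features at which the path takes $+$ and omits those at which it takes $-$.

The **Littlestone dimension** $d$ is the largest depth of a shattered tree (Littlestone 1988). It lies between the VC dimension and $\log_2|\mathcal S|$. We call $\mathcal S$ **nontrivial** if it contains a nonempty proper subset of the features.

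## 3 Revisiting Existing Attribution Methods

We first reformulate Expected Gradients and SHAP. We then evaluate their amplification and compare it with that of all other admissible methods. The proofs are in Appendix A.

### 3.1 Unified Reformulations

**Expected Gradients.** This method averages Integrated Gradients (Sundararajan, Taly, and Yan 2017) over baselines. With the baseline $x+\sigma G$, where $G$ is a standard Gaussian vector and $\sigma>0$, it is
$$
\mathrm{EG}_if(x)=-\sigma\int_0^1\mathbb E\big[G_i\,\partial_if(x+s\sigma G)\big]\,ds. \tag{2}
$$
It is admissible and anonymous. Write $P_tf(x)=\mathbb Ef(x+\sqrt t\,G)$.

**Theorem 1.** *Let $f$ be smooth on $\mathbb R^n$ with derivatives of polynomial growth. Then*
$$
\mathrm{EG}_if=-\frac12\int_0^{\sigma^2}\partial_i^2P_tf\,dt. \tag{3}
$$
*In particular, $\mathrm{EG}_i$ multiplies the Fourier mode $e^{2\pi\mathrm i\langle\xi,x\rangle}$, $\xi\neq0$, by*
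$$
\frac{\xi_i^2}{|\xi|^2}\Big(1-e^{-2\pi^2\sigma^2|\xi|^2}\Big).
$$

Thus Expected Gradients applies a second-order Riesz transform to the part of the model that the noise removes. It sees only the even part of $f$ about $x$, so it gives zero to every linear model. SmoothGrad (Smilkov et al. 2017) computes $\nabla P_{\sigma^2}f$ and sees only the odd part. The visual resemblance reported by Deng et al. therefore does not come from a shared dependence on the model.

**Theorem 2.** *For all $n$, $\sigma$, $p$ and every seminorm $N$,*
$$
\Gamma_p(\mathrm{EG},N)=Z_p(N).
$$
*For the contrast $N(a)=|a(S)-a(S^c)|$, with $S$ nonempty and proper, the common value is $p^*-1$.*

The upper bound extends to Lipschitz models, including ReLU networks, by mollification and dominated convergence in (2). It also applies to uniform inputs on a cube, after the model is extended by reflection in the faces.

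**SHAP.** For an arbitrary data distribution, conditional SHAP (Lundberg and Lee 2017) is the Shapley value of the game $S\mapsto\mathbb E[f\mid x_S]$. It agrees with marginal SHAP when the features are independent.

**Theorem 3.** *For every data distribution and every $f\in L^p$, conditional SHAP satisfies*
$$
\|N(\mathrm{SHAP}f)\|_p\le Z_p(N)\,\|f\|_p,
$$
*with both norms taken under that distribution.*

One constant therefore controls both methods.

### 3.2 Theoretical Analysis of the Amplification

The following is the main result.

**Theorem 4.** *Let $\mathcal S$ be a nontrivial family of Littlestone dimension $d$. For every $1<p<\infty$,*
$$
c\,\frac{p}{p-1}\big(p+\sqrt{pd}\big)\;\le\;Z_p(N_{\mathcal S})\;\le\;C\,\frac{p}{p-1}\big(p+\sqrt{pd}\big).
$$
*Consequently, both bounds hold for $\Gamma_p(\mathrm{EG},N_{\mathcal S})$, and the upper bound holds for conditional SHAP under every data distribution.*

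The first term is the cost of one fixed region, whatever its size. The second is the cost of choosing the region afterwards.

In particular, take any sequence of nontrivial families with a growing number of features. The amplification of Expected Gradients stays bounded exactly when the Littlestone dimensions stay bounded. This is also the condition for the families to be uniformly learnable online.

### 3.3 Optimality under the Three Principles

In images and signals, a region is usually a union of cells that each contain many features. In that regime the constant of Theorem 2 is optimal.

**Theorem 5.**

*(i) Divide $nk$ features into $n$ cells of size $k$, and apply a seminorm $N$ to the vector of cell totals. Expected Gradients has amplification $Z_p(N)$ for every $k$. The infimum of the amplification over all anonymous admissible methods tends to $Z_p(N)$ as $k\to\infty$.*

*(ii) Let $\mathcal S$ consist of the axis-parallel boxes in an $m\times m$ image, and let $2\le p\le\lfloor\log_{18}m\rfloor$. Every anonymous admissible method has amplification at least $c\sqrt{p\log m}$. Expected Gradients has amplification at most $C\sqrt{p\log m}$.*

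*(iii) Every admissible method on $2k$ features, anonymous or not, has a region of size $k$ whose contrast has amplification at least $p^*-1-o(1)$. Here $o(1)$ tends to zero as $k\to\infty$, uniformly over methods.*

Part (i) holds for every seminorm and every exponent. Within this class, no choice of noise law or assignment rule improves on Expected Gradients in the high-resolution limit. The proof also shows that the constant in Theorem 3 is approached on independent fair bits.

## 4 Attribution Assessment

Table 2 applies Theorem 4 to common ways of reading a saliency map.

| Regions | $d$ | $\Gamma_2(\mathrm{EG},N_{\mathcal S})$ |
|---|---|---|
| One fixed proper region | $0$ | $\Theta(1)$ |
| Single features | $1$ | $\Theta(1)$ |
| Sets of at most $k$ features | $k$ | $\Theta(\sqrt k)$ |
| Text spans or image boxes | $\Theta(\log n)$ | $\Theta(\sqrt{\log n})$ |
| All subsets | $n$ | $\Theta(\sqrt n)$ |

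*Table 2: Amplification of root-mean-square error with $n$ features.*

For spans and boxes, binary search gives the lower bound on $d$, and counting regions gives the upper bound.

Neither the VC dimension nor the number of regions predicts the table. Boxes have VC dimension at most four, yet their amplification is unbounded. There are $n$ single features, yet choosing among them costs only a constant.

**The choice of noise matters.** Deng et al. also regard a constant shift $\Delta=(h,\dots,h)$, $h\neq0$, as unbiased. Integrated Gradients with this baseline has infinite amplification even on one feature. Indeed, $f=\cos 2\pi k(x_1-x_2)$ and its gradient are constant along the integration path. Hence $a_1=-h\,\partial_1f$ and $\|a_1\|_p=2\pi k|h|\,\|f\|_p$. Equal displacement of the features does not by itself ensure fidelity.

**Anonymity matters.** Reveal the features from left to right, and credit each with the change in the conditional expectation of $f$. This method is admissible, with uniform noise. Each span total is a difference of two values of one martingale, so Doob's inequality bounds the amplification for spans by $2p/(p-1)$. The logarithmic loss on text can thus be avoided by preferring an order.

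## 5 Related Work

Deng et al. (2021, 2023) classify attribution methods by how they allocate Taylor terms. Lundstrom and Razaviyayn (2023) characterize Integrated Gradients axiomatically. Lin, Covert, and Lee (2023) bound the response of removal-based scores to model perturbations, and Taimeskhanov and Garreau (2025) study methods that are continuous in the uniform norm. These works do not determine the amplification for input-dependent regions.

The link between second-order Riesz transforms and martingale transforms is well established. The sharp upper bound for a fixed contrast goes back to Volberg and Nazarov (2004), and the stochastic representation we use to Bañuelos and Méndez-Hernández (2003). Geiss, Montgomery-Smith, and Saksman (2010) proved the matching lower bound using a transference idea of Bourgain (1983). Theorem 2 adapts their arguments and Burkholder's (1984) concavity method to adaptive labels and general seminorms. The value $p^*-1$ is due to these authors. The averaging over orders in Theorem 3 appears for the Boolean cube in Naor and Schechtman (2002).

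The closest maximal inequality that we know is due to Grafakos, Honzík, and Seeger (2006). It bounds the maximum of $J$ Mikhlin multipliers by $O(\sqrt{\log J})$, with a constant that depends on the dimension. Karagulyan (2007) used tree constructions to obtain lower bounds of this order for directional Hilbert transforms. For the operators studied here, Theorem 4 replaces $\log J$ by the Littlestone dimension, removes the dependence on the number of features, and is sharp for each family and exponent.

From online learning we use the optimal bound of Alon et al. (2021), and the passage from regret bounds to tail bounds of Rakhlin and Sridharan (2017). Random descent of a shattered tree is the standard lower-bound device of Ben-David, Pál, and Shalev-Shwartz (2009). Foster, Rakhlin, and Sridharan (2017) connect Burkholder's method with online learning. To our knowledge, Theorems 4 and 5 are new.

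## 6 Conclusion and Future Work

We have determined how approximation error passes from a model to the attributions of its regions. For Expected Gradients with an unbiased Gaussian baseline, the loss is governed by the Littlestone dimension of the regions. At high resolution it is optimal among anonymous admissible methods.

Two questions remain. Our result for Expected Gradients assumes uniform inputs. Other data distributions are generally not preserved by additive noise, and only the SHAP bound covers them. We also do not know whether a method that is not anonymous can avoid the factor $\sqrt{\log n}$ for boxes, as one can for spans.

## Appendix A: Proof of Theorems

Besides standard martingale inequalities and Itô's formula, we use two published results.

**Fact A (Alon et al. 2021).** If $\mathcal S$ has Littlestone dimension $d$, every labelled unit walk satisfies
$$
\mathbb E\max_{S\in\mathcal S}Y_T(S)\le C\sqrt{dT}.
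$$
This is their bound on sequential Rademacher complexity.

**Fact B (Burkholder 1984).** If $M$ is a real martingale and the $v_t\in[-1,1]$ are predictable, then
$$
\Big\|\sum_{t=1}^Tv_t(M_t-M_{t-1})\Big\|_p\le(p^*-1)\|M_T\|_p.
$$
The constant is best possible already for dyadic martingales with $M_0=0$ and $v_t=\pm1$.

Applying Fact B to each coordinate of $Y_T$ shows that $Z_p(N)<\infty$.

### Proof of Theorem 1

Gaussian integration by parts gives
$$
\mathbb E[G_i\,\partial_if(x+s\sigma G)]=s\sigma\,\partial_i^2P_{s^2\sigma^2}f(x).
$$
Substitute this in (2) and put $t=s^2\sigma^2$ to obtain (3). The multiplier follows because $P_t$ multiplies the mode $\xi$ by $e^{-2\pi^2t|\xi|^2}$. ∎

### Proof of Theorem 2

We first extend (1) beyond dyadic martingales.

**Lemma 1.** *Inequality (1) holds for every bounded labelled martingale. It also holds when*
$$
Y_{i,t}=\int_0^th_{i,s}\,dB_{i,s},\qquad M_t=M_0+\sum_iY_{i,t},
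$$
*where $B$ is a standard Brownian motion in $\mathbb R^n$, $h$ is bounded and predictable, and $M_0$ is constant.*

*Proof.* Fix $M_0$ and put
$$
V(y)=N(y)^p-Z_p(N)^p\Big|M_0+\sum_iy_i\Big|^p,\qquad U(y)=\sup\mathbb EV(y+Y_T).
$$
The supremum is over dyadic labelled martingales, including the one with no steps. Thus $U\ge V$, and $U(0)\le0$ by (1).

Starting with a step of size $w$ and label $i$, and then continuing nearly optimally, shows that
$$
U(y)\ge\tfrac12\big[U(y+we_i)+U(y-we_i)\big].
$$
Apply this once in each coordinate, starting from $0$. It gives
$$
0\ge\sum_{\eta\in\{\pm1\}^n}U(\eta_1y_1,\dots,\eta_ny_n).
$$
Bounding all terms but one from below by $V$ shows that $U$ is finite and has polynomial growth. A locally bounded midpoint-concave function is concave. Hence $U$ is concave in each coordinate, and so is continuous.

In the discrete case, conditional Jensen shows that $U(Y_t)$ is a supermartingale. In the Brownian case, let $U^\eta$ be a mollification of $U$. Its Itô drift along $Y$ is
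$$
\tfrac12\sum_ih_i^2\,\partial_i^2U^\eta\le0.
$$
All moments of $Y$ are finite, so $\mathbb EU^\eta(Y_T)\le U^\eta(0)$, and we may let $\eta\to0$. In both cases,
$$
\mathbb EV(Y_T)\le\mathbb EU(Y_T)\le U(0)\le0. \qquad∎
$$

**Upper bound.** Let $T=\sigma^2/2$ and $X_t=X_0+B_t$, with $X_0$ uniform on $\mathbb T^n$. Put
$$
M_t=P_{T-t}f(X_t),\qquad Y_{i,t}=\int_0^t\partial_iP_{T-s}f(X_s)\,dB_{i,s}.
$$
Itô's formula gives $M_t=M_0+\sum_iY_{i,t}$. Each $X_t$ is uniform. For a smooth test function $g$, the Itô isometry and (3) therefore give
$$
\mathbb E[Y_{i,T}\,g(X_T)]
=\int_0^T\langle\partial_iP_sf,\partial_iP_sg\rangle\,ds
=\langle\mathrm{EG}_if,g\rangle.
$$
Hence $\mathrm{EG}f(X_T)=\mathbb E[Y_T\mid X_T]$. Jensen's inequality and Lemma 1, applied conditionally on $X_0$, yield
$$
\|N(\mathrm{EG}f)\|_p\le\|N(Y_T)\|_p\le Z_p(N)\|f\|_p.
$$

**Lower bound.** Fix a dyadic labelled martingale. Number the nodes $v=1,\dots,2^T-1$ of its history tree so that ancestors come first. Let $w_v$ and $\ell(v)$ be the stake and label at $v$. For an ancestor $u$ of $v$, let $s_{uv}=\pm1$ be the turn at $u$ that leads towards $v$.

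For a function $q$ on $\mathbb T$, define
$$
D_v(\theta)=w_v\,q(\theta_v)\prod_{u\text{ ancestor of }v}\frac{1+s_{uv}q(\theta_u)}2.
$$
If $q$ is the mean-zero square wave and $\theta$ is uniform, then
$$
\Big(M_0+\sum_vD_v,\ \sum_vD_ve_{\ell(v)}\Big) \tag{4}
$$
has the law of $(M_T,Y_T)$.

Now let $q$ be a Fejér mean of the square wave. It is a mean-zero trigonometric polynomial. Substitute $\theta_v=k^vx_{\ell(v)}$, and call the first entry of (4) $f_k(x)$.

Every Fourier mode of $D_v$ has a nonzero frequency in $\theta_v$, and involves no node with a larger number. As $k\to\infty$, its frequency $\xi$ in $x$ therefore satisfies
$$
|\xi|\to\infty,\qquad \xi/|\xi|\to\pm e_{\ell(v)}.
$$
There are finitely many modes, and Expected Gradients annihilates constants. By Theorem 1, the difference between $\mathrm{EG}f_k$ and the second entry of (4) tends to zero uniformly.

The substituted vector $\theta$ converges in law to the uniform distribution, because each nonconstant character has mean zero for large $k$. Let $k\to\infty$, and then let $q$ tend boundedly to the square wave. We obtain
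$$
\|N(Y_T)\|_p\le\Gamma_p(\mathrm{EG},N)\|M_T\|_p.
$$
Thus $Z_p(N)\le\Gamma_p(\mathrm{EG},N)$.

Finally, the contrast of $Y_T$ is a predictable $\pm1$ transform of $M$, and every such transform arises from some labelling. Fact B gives the value $p^*-1$. ∎

### Proof of Theorem 3

First suppose that $f$ is bounded. Fix an order of the features, and let $M_t$ be the conditional expectation of $f$ given the first $t$ of them. Label each step by the feature revealed.

Then $M_n=f$, and $Y_n$ is the vector of marginal contributions for that order. Lemma 1 bounds $\|N(Y_n)\|_p$ by $Z_p(N)\|f\|_p$. SHAP is the average of these vectors over all orders, so the triangle inequality gives the claim. Bounded functions are dense in $L^p$, which completes the proof. ∎

### Proof of Theorem 4

Write $N=N_{\mathcal S}$ and $Z=Z_p(N)$. Note that $N(e_i)\le1$.

**Lemma 2.** *For every labelled unit walk and every $u>0$,*
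$$
\mathbb P\Big(\max_{t\le T}N(Y_t)>C\sqrt{(d+1)T}+\sqrt{2Tu}\Big)\le e^{-u}.
$$

*Proof.* The family $\mathcal S'=\mathcal S\cup\{\emptyset\}$ has Littlestone dimension at most $d+1$. Indeed, in a tree shattered by $\mathcal S'$, the subtree below the first $+$ edge is shattered by $\mathcal S$. Also,
$$
N(y)\le\max_{S\in\mathcal S'}y(S)+\max_{S\in\mathcal S'}(-y)(S).
$$
Since $-Y$ also comes from a labelled unit walk, Fact A gives $\mathbb EN(Y_T)\le C\sqrt{(d+1)T}$.

Define $\Phi_T=N$ and, recursively,
$$
\Phi_t(y)=\max_i\tfrac12\big[\Phi_{t+1}(y+e_i)+\Phi_{t+1}(y-e_i)\big].
$$
By induction, $\Phi_t\ge N$ and $|\Phi_t(y)-\Phi_t(y')|\le N(y-y')$. Moreover, $\Phi_0(0)$ is the largest value of $\mathbb EN(Y_T)$ over labelled unit walks.

It follows that
$$
\Phi_t(Y_t)\le\Phi_{t-1}(Y_{t-1})+q_t\varepsilon_t,
$$
where
$$
q_t=\tfrac12\big[\Phi_t(Y_{t-1}+e_{\ell_t})-\Phi_t(Y_{t-1}-e_{\ell_t})\big]
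$$
is predictable and lies in $[-1,1]$. Hence
$$
N(Y_t)\le\Phi_0(0)+\sum_{s\le t}q_s\varepsilon_s.
$$
The maximal form of Azuma's inequality finishes the proof. ∎

**Upper bound.** By continuity and scaling, it suffices to prove (1) when all stakes are nonnegative integers. Replace a step of size $w$ by unit steps with the same label, continued until their sum first reaches $\pm w$.

This produces a unit walk and an almost surely finite stopping time $\tau$. The stopped processes are bounded, and $(M_\tau,Y_\tau)$ has the original terminal law. Continue the walk after $\tau$ with any fixed label. Put
$$
Y^*=\sup_{t\le\tau}N(Y_t),\qquad M^*=\sup_{t\le\tau}|M_t|.
$$

We use the good-$\lambda$ method (Burkholder 1973). Let
$$
\theta=\frac{c_1}{p+\sqrt{pd}},
$$
where $c_1\le1/4$ is a small universal constant. We claim that, for all $\lambda>0$,
$$
\mathbb P(Y^*>2\lambda,\ M^*\le\theta\lambda)\le2\cdot8^{-p}\,\mathbb P(Y^*>\lambda). \tag{5}
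$$

Put $r=\theta\lambda$. If $r<1/2$, the event on the left is empty, since a single step forces $M^*\ge1/2$. Suppose that $r\ge1/2$, so that $\lambda\ge2$.

Let $\rho$ be the first time at which $N(Y_t)>\lambda$. Condition on the past at $\rho$, on the event $\{\rho\le\tau\}=\{Y^*>\lambda\}$. Set
$$
L=\lceil3p\rceil\,\lceil18r^2\rceil\le88pr^2.
$$
Since $N(Y_\rho)\le\lambda+1$, the event in (5) requires at least one of the following.

* The walk $M$ stays in $[-r,r]$ for the next $L$ steps.
* For some $t\le L$, we have $N(Y_{\rho+t}-Y_\rho)>\lambda/2$.

From any starting point in $[-r,r]$, the expected exit time is at most $(r+1)^2\le9r^2$. Each block of $\lceil18r^2\rceil$ steps therefore contains an exit with conditional probability at least $1/2$. So the first alternative has probability at most $8^{-p}$.

For the second, apply Lemma 2 with $T=L$ and $u=p\ln8$. Its threshold is at most
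$$
Cr(p+\sqrt{pd})=Cc_1\lambda\le\lambda/2
$$
when $c_1$ is small enough. This alternative also has probability at most $8^{-p}$, which proves (5).

Integrating (5) against $p\lambda^{p-1}d\lambda$ gives
$$
2^{-p}\,\mathbb E(Y^*)^p\le\theta^{-p}\,\mathbb E(M^*)^p+2\cdot8^{-p}\,\mathbb E(Y^*)^p.
$$
The last term is at most half the left side. Doob's inequality now yields
$$
\|Y^*\|_p\le\frac4\theta\|M^*\|_p\le\frac4\theta\,\frac p{p-1}\|M_\tau\|_p.
$$
This is the upper bound.

**Lower bound, step 1: $Z\ge c\,p^2/(p-1)$.** Choose a nonempty proper $S\in\mathcal S$, and features $i\in S$, $j\notin S$. Use only these two labels, with $M_0=0$. Then
$$
Y_{i,T}-Y_{j,T}=2Y_T(S)-M_T.
$$
Sharpness in Fact B gives $p^*-1\le2Z+1$. A single step shows that $Z\ge1$. Therefore
$$
Z\ge\frac{p^*-1}3\ge\frac{p^2}{12(p-1)}.
$$

**Step 2: $Z\ge c\sqrt{pd}$ when $p\le d$.** We need a survival estimate. Let $r\ge2$ be an integer. A simple random walk from $0$ stays in $(-r,r)$ for $d$ steps with probability at least
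$$
\cos^d\frac{\pi}{2r}\ge\exp\Big(-\frac{\pi^2d}{4r^2}\Big). \tag{6}
$$
Indeed, $\cos(\pi x/2r)$ is an eigenfunction of the killed walk. It is bounded by $1$ and equals $1$ at the origin.

Take a shattered tree of depth $d$. Descend it with unit steps, using the current node as the label and the sign of the step as the next turn. Start at $M_0=0$, and stop if $|M|$ reaches
$$
r=\lceil\sqrt{d/p}\rceil+1\le3\sqrt{d/p}.
$$
Then $\|M_d\|_p\le r$.

By (6) and symmetry, with probability at least $\frac12e^{-\pi^2p/4}$ the walk survives and ends at a nonnegative value. On this event it has made at least $d/2$ positive steps. The region matching its path collects exactly those steps, so $N(Y_d)\ge d/2$. Hence
$$
Z\ge cd/r\ge c\sqrt{pd}.
$$
If $p>d$, then $\sqrt{pd}\le p$ and step 1 applies. This completes the lower bound for $p\ge2$.

**Step 3: $Z\ge c\sqrt d/(p-1)$ when $p\le2$.** By step 1, we may assume that $d$ exceeds a large universal constant. Let $r=\lceil\sqrt d\rceil+1$. Start from $M_0=1$ and play stages $k=0,\dots,K-1$.

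Stage $k$ starts at $M=2^k$. It descends the shattered tree from the root, with steps of size $2^k/r$, and stops if $M$ reaches $0$ or $2^{k+1}$. If neither is reached in $d$ steps, one further mean-zero step, with label $1$, takes $M$ to one of these two values.

The stage is *won* if it ends at $2^{k+1}$, which has probability $1/2$. The game ends at the first loss. Its final value therefore satisfies
$$
\mathbb E|M|^p=2^{K(p-1)}.
$$
Lemma 1 applies to this labelled martingale.

Generate the stages independently in advance, and let $W_k$ be the contribution of stage $k$ to $Y$. Let $E_k$ be the event that stage $k$ survives all $d$ tree steps and is then lost. By (6) and symmetry,
$$
\mathbb P(E_k)\ge c_0:=\tfrac12e^{-\pi^2/4}.
$$
On $E_k$, let $S$ be a region matching the path of stage $k$. That path has at least $(d-r)/2$ positive steps, and the extra step has size at most $2^{k+1}$. Thus
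$$
W_k(S)\ge2^k\Big(\frac{d-r}{2r}-2\Big).
$$

For a fixed region $S$, orthogonality of martingale increments gives $\mathbb EW_j(S)^2\le4^j$. Consequently,
$$
\mathbb E\big[\,|W_j(S)|\ \big|\ \text{stage }j\text{ is won}\big]\le2^{j+1}.
$$
Condition on an outcome of stage $k$ in $E_k$ and on all earlier stages being won. The region $S$ is then fixed and independent of the earlier stages. So the conditional mean of the final total $Y(S)$ is at least
$$
2^k\Big(\frac{d-r}{2r}-4\Big)\ge\frac{2^k\sqrt d}4.
$$

These conditioning events are disjoint for different $k$. Jensen's inequality gives
$$
\mathbb EN(Y)^p\ge c_0\Big(\frac{\sqrt d}4\Big)^p\sum_{k<K}2^{k(p-1)}.
$$
Divide by $2^{K(p-1)}$ and let $K\to\infty$. Since $2^{p-1}-1\le p-1$,
$$
Z^p\ge\frac{c_0(\sqrt d/4)^p}{p-1}.
$$
Finally, $(p-1)^{-1/p}\ge e^{-1/e}/(p-1)$ for $1<p\le2$. This proves step 3, and with step 1 it completes the proof. ∎

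### Proof of Theorem 5

For $R\subseteq\{1,\dots,n\}$, write $\chi_R(s)=\prod_{j\in R}s_j$ on $\{\pm1\}^n$. SHAP on independent fair signs is the operator
$$
\mathrm{Sh}_j\chi_R=
\begin{cases}
\chi_R/|R|,&j\in R,\\
0,&j\notin R.
\end{cases}
$$
We first show that it gives a lower bound for every competing method.

**Lemma 3.** *If $A$ is anonymous and admissible, then $\Gamma_p(A,N)\ge\Gamma_p(\mathrm{Sh},N)$ for every seminorm $N$.*

*Proof.* Assume that the left side is finite. Let $\rho:\mathbb T\to[-1,1]$ be smooth with mean zero, and let $h$ be a positive integer. Given a uniform $x$, draw independent signs $s_j$ with means $\rho(hx_j)$. Unconditionally, $s$ is uniform.

Define
$$
JF(x)=\mathbb E[F(s)\mid x],\qquad J^*g(s)=\mathbb E[g(x)\mid s].
$$
By Jensen's inequality, $J^*AJ$ has amplification at most $\Gamma_p(A,N)$. The same bound holds after averaging its conjugates by all sign changes of the cube.

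The averaged operator is diagonal in the basis $\chi_R$. Its multipliers are
$$
m_j(R)=\langle A_j\rho_R,\rho_R\rangle,\qquad \rho_R(x)=\prod_{j\in R}\rho(hx_j).
$$
Correct assignment gives $m_j(R)=0$ for $j\notin R$. Anonymity makes the remaining multipliers equal. Their sum is
$$
\|\rho_R\|_2^2-\big\langle\mathbb E\rho_R(\,\cdot+\Delta),\rho_R\big\rangle.
$$

For nonempty $R$, the spectrum of $\rho_R$ lies in $h\mathbb Z^n\setminus\{0\}$. Since $\Delta$ has a density, the last inner product tends to zero as $h\to\infty$, by the Riemann–Lebesgue lemma. Next let $\|\rho\|_2\to1$. The multipliers converge to those of $\mathrm{Sh}$. The space of functions on the cube is finite-dimensional, so the norm bound passes to the limit. ∎

Next we show that $\mathrm{Sh}$ can imitate any labelled martingale when the cells are large.

**Lemma 4.** *Consider a dyadic labelled martingale of length $T$ with stakes bounded in absolute value by $w$. Let $b\ge2$ be an integer, and suppose that each of the $n$ cells has at least $(2b)^T$ features. The martingale can be realized on the Boolean features so that $F=M_T$ and, pointwise, the vector of cell totals of $\mathrm{Sh}F$ is within $2wT/(b-1)$ of $Y_T$ in $\ell_1$.*

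*Proof.* To each history node $v$ that governs step $t$, assign a block of $b^t$ features in cell $\ell(v)$. The blocks can be chosen disjoint, because
$$
\sum_{t\le T}2^{t-1}b^t\le(2b)^T.
$$
Let $\varepsilon_v$ be the product of the signs in the block. Run the martingale using $\varepsilon_v$ at node $v$, and put $F=M_T$. Denote the visited nodes by $v_1,\dots,v_T$.

Let $\widetilde F(z)$ be the multilinear extension of $F$ in the variables $\varepsilon_v$. For $0\le\alpha\le1$, put $u_t=\alpha^{b^t}$, and put $z_v=\varepsilon_vu_t$ for nodes at step $t$. The total Shapley score of the block at such a node is
$$
\varepsilon_v\int_0^1\partial_v\widetilde F(z)\,du_t. \tag{7}
$$
This is Owen's (1972) diagonal formula summed over a block, and it is immediate on each monomial.

Consider the random descent that turns $+$ at each node $v$ with probability $(1+z_v)/2$. Let $\pi_v$ be its probability of reaching $v$. Let $H_v^\pm$ be the expected sum of the later steps after the turn $\pm$ at $v$. Then
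$$
\partial_v\widetilde F=\pi_v\Big(w_v+\tfrac12(H_v^+-H_v^-)\Big).
$$
For nodes at step $t$, we have
$$
|H_v^\pm|\le w\sum_{s>t}u_s,\qquad
\sum_v\pi_v=1,\qquad
1-\pi_{v_t}\le\tfrac12\sum_{s<t}(1-u_s).
$$

Compare the scores (7) at step $t$ with the vector that gives $w_{v_t}\varepsilon_{v_t}$ to $v_t$ and zero to the other nodes. Their $\ell_1$ distance is at most
$$
\begin{aligned}
w\int_0^1\Big(\sum_{s<t}(1-u_s)+\sum_{s>t}u_s\Big)du_t
&=w\Big(\sum_{s<t}\frac{b^s}{b^s+b^t}+\sum_{s>t}\frac{b^t}{b^s+b^t}\Big)\\
&\le\frac{2w}{b-1}.
\end{aligned}
$$
Features outside the blocks receive zero. Summing over $t$ and grouping the blocks by cell proves the lemma. ∎

**Part (i).** Replacing each feature label by its cell maps labelled martingales on $nk$ features onto those on $n$ cells. Theorem 2 therefore gives amplification $Z_p(N)$ for Expected Gradients at every $k$.

For the lower bound, fix a dyadic martingale whose ratio in (1) is close to $Z_p(N)$. As $k\to\infty$, we can take $b\to\infty$ in Lemma 4, and its error tends to zero. Lemma 3 transfers the resulting bound to every anonymous admissible method.

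**Part (ii).** There are at most $m^4$ boxes, so $d\le4\log_2m$. Theorems 2 and 4 give the upper bound in the stated range of $p$.

For the lower bound, take the columns as cells. Put $b=9$ and $T=\lfloor\log_{18}m\rfloor$. The boxes consisting of the first $j$ columns shatter a binary search tree of depth $T$ labelled by columns.

Apply Lemma 4 to the stopped walk from step 2 of the proof of Theorem 4, with $T$ in place of $d$. The resulting model satisfies
$$
\|F\|_p\le3\sqrt{T/p}.
$$
The $\ell_1$ error in Lemma 4 is at most $T/4$. With probability at least $\frac12e^{-\pi^2p/4}$, some box therefore has Shapley total at least $T/2-T/4=T/4$. Hence $\mathrm{Sh}$ has amplification at least $c\sqrt{pT}$, and Lemma 3 applies.

**Part (iii).** Average the given method over all permutations of the features. The law of $\Delta$ is invariant under these permutations, so the average is admissible and anonymous.

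By the triangle inequality, its amplification for a fixed balanced contrast is at most the largest amplification of the original method over balanced contrasts. Apply part (i) with two cells and $N(y)=|y_1-y_2|$. By Theorem 2, $Z_p(N)=p^*-1$. ∎
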